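# Nonparametric learning of true class proportions from independent classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from positive and unlabeled data requires the class prior, the fraction of positives among the unlabeled examples. This quantity is not identifiable in general, so nonparametric methods estimate an upper bound on it. We study the true prior when the class distributions are independent random measures, assuming only that their laws give no mass to finite-dimensional subspaces. We construct a rule that may abstain but is almost surely never wrong, whatever the negative distribution, and that almost surely returns the exact proportion of at least one class. For two identically distributed classes it answers for the positive class with probability at least $1/2$, and this constant is sharp. The finite-sample version is a two-sided confidence interval with length of order $D^{-1/2}$, where $D$ is an effective dimension. This order is optimal for every spectrum. Finally, we give a tuning-free algorithm that needs only a symmetry of the unknown law. For random densities of regularity $\beta$ in $d$ dimensions its error is $n^{-d/(2d+4\beta)}$ up to a factor $\log\log n$, a rate that improves with the dimension.

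## 1. Introduction

Many data sets confirm membership in one class and are silent about the other. A registry lists diagnosed patients but not healthy ones. A herbarium records where a plant was found but not where it is absent. The first number a scientist wants from such data is a prevalence, together with an indication of its accuracy.

Jain et al. (2016) cast this as the estimation of $\alpha$ in
$$\mu=\alpha\mu_1+(1-\alpha)\mu_0, \tag{1}$$
given samples from the positive distribution $\mu_1$ and the mixture $\mu$. Refining a result of Blanchard et al. (2010), they showed that the values of $\alpha$ compatible with $(\mu,\mu_1)$ fill an interval $(0,\alpha^*]$, where $\alpha^*=\inf_A\mu(A)/\mu_1(A)$. They proposed to estimate $\alpha^*$ after mapping the data to one dimension. Most later work has the same target. However, $\alpha^*=\alpha$ only if $\mu_0$ is *irreducible*, meaning that it dominates no positive multiple of $\mu_1$. When both classes have densities bounded above and below, every consistent estimator of $\alpha^*$ converges to the wrong prevalence.

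The examples behind non-identifiability have one thing in common: the negative class is manufactured by mixing in some of the positive class. We ask what happens when the classes arise independently instead. Formally, let $\mathcal X$ be a standard Borel space. A *population* $\Pi$ is a law on the probability measures on $\mathcal X$. Nature draws $\mu_1\sim\Pi$ once, and $\mu_0$ is either fixed or drawn independently. Given the classes, we observe independent samples $S,S',S''$ from $\mu_1$ and $U$ from $\mu$, each of size $n$. We identify a sample with its empirical measure and write $\nu(\psi)=\int\psi\,d\nu$. Unless stated otherwise, probabilities include the draw of the classes.

We first determine how far independence identifies $\alpha$, with no condition on supports, smoothness or the features. We then develop an explicit algorithm and a finite-sample theory for arbitrary populations of bounded densities, and we prove a matching lower bound. In contrast to the estimation of $\alpha^*$, high dimension turns out to help.

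## 2. Identifiability for independent classes

Call $\Pi$ *infinite-dimensional* if $\Pi(L)=0$ for every finite-dimensional linear space $L$ of signed measures. This holds whenever, for arbitrarily large $m$, some vector $(\nu(A_1),\dots,\nu(A_m))$ has a joint density under $\Pi$. Pólya trees and Dirichlet processes with diffuse base measure are examples. We allow a rule to abstain, but we require it to be correct against every negative class.

**Definition 1 (Sound rule).** A *rule* is a Borel map $R(\mu,\mu_1)\in[0,1]\cup\{?\}$. It is *sound* for $\Pi$ if, for every probability measure $\mu_0$ and every $\alpha\in[0,1]$,
$$R\big(\alpha\mu_1+(1-\alpha)\mu_0,\ \mu_1\big)\in\{\alpha,?\}\qquad\text{for $\Pi$-almost every }\mu_1 .$$

By Fubini's theorem, soundness extends to any random $\mu_0$ independent of $\mu_1$. We state the main theorem for $K\ge2$ classes, so that the negatives may themselves be a mixture. Its proof follows the discussion, and Table 1 collects the notation.

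| Symbol | Meaning |
|---|---|
| $\Pi$ | Population, the law of a class distribution |
| $S,S',S''$ and $U$ | Positive samples and unlabeled sample |
| $T=(S,S')$ and $t(T)$ | Training sample and its rank |
| $\omega$, $B$, $v=B/n$ | Reference probability measure, density bound, noise level |
| $D_n$, $D_n(\delta)$ | Effective dimensions (Section 4) |
| $\lvert I\rvert$ | Length of an interval $I$ |

*Table 1: Notation.*

**Theorem 2.** *Let $\mu_1,\dots,\mu_K$ be independent, with infinite-dimensional laws $\Pi_1,\dots,\Pi_K$. There is a rule $R$, sound for every $\Pi_i$, such that Statements 1 and 2 hold for all positive weights summing to one and $\mu=\sum_i\alpha_i\mu_i$.*

1. *Almost surely, $R(\mu,\mu_i)=\alpha_i$ for at least one $i$.*
2. *If $\Pi_1=\dots=\Pi_K$, then $P(R(\mu,\mu_1)=\alpha_1)\ge 1/K$.*
3. *These conclusions are sharp. There is an infinite-dimensional common law for which every sound rule has $P(R(\mu,\mu_1)=\alpha_1)\le1/K$. If the common law is uniform on the distributions over a finite set, every sound rule abstains almost surely.*

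Thus, of the two positive-unlabeled problems defined by a pair of independent classes, at least one can be solved exactly, and the rule knows when it has succeeded. The last statement shows that the gain comes from infinite dimension, since on a finite space the ambiguity persists. The probability $1/2$ is a worst case, attained when one class is always much rougher than the other. Theorems 5 and 7 give natural conditions under which $\alpha$ is estimated consistently, with no such loss.

The rule in Theorem 2 depends on the populations. That knowledge can be replaced by access to other classes, as when many protein functions each have their own positive examples. The classes may then share arbitrary unknown structure.

**Corollary 3.** *There is a single Borel function $R(\mu,\mu_1;\mu_2,\mu_3,\dots)$ with the following property. If the sequence $\mu_0,\mu_1,\mu_2,\dots$ is exchangeable and almost surely linearly independent, and $\mu$ is given by (1) with $\alpha\in(0,1)$, then $R\in\{\alpha,?\}$ almost surely and $P(R=\alpha)\ge1/2$.*

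The closest result we know is due to Datta and Stein (2025). They identify a regression slope between two Gaussian random fields from local differences, under conditions on relative smoothness. Theorem 2 has no Gaussianity, stationarity or notion of locality to work with. Its proof instead constructs a notion of roughness from $\Pi$ itself.

### 2.1 Proof of Theorem 2

We use the following lemma, which is derived from a quantitative theorem in Section 4.1.

**Lemma 4.** *Let $\Pi$ be an infinite-dimensional population of densities bounded by $B$ with respect to $\omega$, and let $\epsilon\in(0,1)$. There exist $n$, an integer-valued function $t$ of $T=(S,S')$, and an interval $I=I(T,S'',U)$ such that, for $\mu_1\sim\Pi$:*

*(a) $P(\alpha\notin I)\le\epsilon$ for every $\alpha$ and every fixed $\mu_0$ with density at most $B$.*

*(b) Let $\mu=\sum_i\alpha_i\mu_i$ with fixed weights and i.i.d. $\mu_i\sim\Pi$. Let $T_i$ be a training sample from $\mu_i$, with $T_1=T$. Then $P\big(t(T_1)=\min_it(T_i),\ |I|>\epsilon\big)\le\epsilon$.*

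**Proof of Theorem 2.** Replace all the laws by their average $\Pi$. This is permitted because $\Pi$ is infinite-dimensional, $\Pi_i\ll\Pi$, and $\bigotimes_i\Pi_i\ll\Pi^K$.

Next, enumerate a countable generating algebra $A_1,A_2,\dots$ and replace each $\nu$ by the measure on $\mathbb N\times\{0,1\}$ given by
$$\tilde\nu(j,1)=2^{-j}\nu(A_j),\qquad \tilde\nu(j,0)=2^{-j}\nu(A_j^c).$$
This map is linear and injective on signed measures, so it preserves mixing weights and infinite-dimensionality. A draw from $\tilde\nu$ can be simulated from a draw from $\nu$. Every $\tilde\nu$ has density at most $2$ with respect to $\omega(j,b)=2^{-j-1}$, so Lemma 4 applies.

For $k=1,2,\dots$, compute on fresh samples the interval $I_k$ of Lemma 4 with $\epsilon=2^{-k}$. Call stage $k$ *conclusive* if $I_k$ is nonempty and $|I_k|\le2^{1-k}$. If infinitely many stages are conclusive and their midpoints converge, output the limit. Otherwise output "?". Given $(\mu,\mu_1)$, the output is a tail function of independent stages. It therefore equals a constant $R(\mu,\mu_1)$ almost surely. This constant is Borel in $(\mu,\mu_1)$ because the law of the output is. By (a) and the Borel–Cantelli lemma, $\alpha\in I_k$ for all large $k$, so $R$ is sound.

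**Statement 1.** Run the procedure for all $K$ classes side by side. At every stage some class has minimal rank, so some class $i$ has minimal rank infinitely often. Apply (a), (b) and Borel–Cantelli to each class. Almost surely, all but finitely many of the stages at which a class has minimal rank are conclusive for it. Hence $R(\mu,\mu_i)=\alpha_i$.

**Statement 2.** By symmetry, class 1 has minimal rank at each stage with probability at least $1/K$. By Fatou's lemma, this happens infinitely often with probability at least $1/K$.

**Statement 3.** Let $\Pi$ be the law of the density
$$f(x)=1+\theta\sum_{j\ge1}4^{-uj}\xi_j\cos(\pi jx),\qquad x\in[0,1],$$
where $\theta$, $u$ and the $\xi_j$ are independent and uniform on $(0,1)$, $(1,2)$ and $[-1,1]$, respectively. Any finitely many cosine coefficients have a joint density, so $\Pi$ is infinite-dimensional. Write $(\theta_i,u_i,\xi_{ij})$ for the parameters of class $i$. We show that a sound rule abstains for class 1 almost surely on $\{u_2<u_1\}$. By symmetry it can then answer only when $u_1$ is the smallest of the $u_i$, which has probability $1/K$.

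For a small rational $\eta>0$, put
$$\mu_2'=(1-\eta)\mu_2+\eta\mu_1,\qquad \alpha_2'=\frac{\alpha_2}{1-\eta},\qquad\alpha_1'=\alpha_1-\eta\alpha_2' .$$
Then $\alpha_1'\mu_1+\alpha_2'\mu_2'=\alpha_1\mu_1+\alpha_2\mu_2$. The measure $\mu_2'$ has parameters $(1-\eta)\theta_2$, $u_2$ and $\xi_{2j}+h_j$, where
$$h_j=\frac{\eta\theta_1}{(1-\eta)\theta_2}\,4^{-(u_1-u_2)j}\,\xi_{1j}.$$

Let $E_\eta$ be the event that $|\xi_{2j}+h_j|\le1$ for all $j$. Given the other parameters, translation by $h$ maps one product of subintervals of $[-1,1]$ onto another and preserves the product measure. Rescaling $\theta_2$ multiplies its density by at most $1/(1-\eta)$. Hence the law of $(\mu_1,\mu_2',\mu_3,\dots,\mu_K)$, restricted to $E_\eta$, is absolutely continuous with respect to $\Pi^K$. On $E_\eta$, a sound rule therefore lies almost surely in both $\{\alpha_1,?\}$ and $\{\alpha_1',?\}$, so it abstains.

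By Borel–Cantelli, $\inf_jj^2(1-|\xi_{2j}|)>0$ almost surely. When $u_2<u_1$, the $h_j$ decay geometrically, so $E_\eta$ holds for all small $\eta$. This proves the first claim.

For the uniform law on a simplex, the law of $\mu_2'$ given $\mu_1$ is absolutely continuous with respect to $\Pi$ without any restriction. The same argument then forces abstention. ∎

**Proof of Corollary 3.** By de Finetti's theorem, the classes are i.i.d. given the limit $\Pi$ of the empirical law of $\mu_2,\mu_3,\dots$. Linear independence forces $\Pi$ to be infinite-dimensional almost surely. It remains to choose the intervals $I_k$ measurably in $\Pi$.

Work on $\mathbb N\times\{0,1\}$ as above. List the countably many procedures, of any sample size, that return $[0,1]$ outside a finite set of data and otherwise return an interval with rational endpoints. Choose the first that satisfies the following for all rational $\alpha$, when $(\mu_0,\mu_1)\sim\Pi^2$:
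$$P(\alpha\notin I)\le2^{-k},\qquad P(|I|\le2^{1-k})\ge\tfrac12-2^{1-k}.$$
Such a procedure exists. Enlarge the interval of Lemma 4 slightly, and replace it by $[0,1]$ outside a large finite set; this works uniformly in $\alpha$ because the law of the data is at most $2^{4n}\omega^{4n}$. The choice is Borel in $\Pi$, and the inequalities extend to all $\alpha$ by continuity. Borel–Cantelli and Fatou's lemma conclude the proof as before. ∎

## 3. Algorithm development

We now give an algorithm that needs neither $\Pi$ nor additional classes. The small-scale irregularities of $\mu_1$ reappear in $\mu$ multiplied by $\alpha$, while those of an independent negative class average out against them.

Fix nested partitions $\mathcal C_0=\{\mathcal X\},\mathcal C_1,\dots$, in which each $C\in\mathcal C_k$ splits into two cells $C^+,C^-\in\mathcal C_{k+1}$. Let $\Delta_k\nu\in\mathbb R^{2^k}$ have entries $\nu(C^+)-\nu(C^-)$. Call $\mu_1$ *symmetric* if, for every $k$, the law of $(\mu_1(C^\pm))_{C\in\mathcal C_k}$ is unchanged by swapping $C^+$ and $C^-$ for any one $C$. Pólya trees with symmetric splits have this property.

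> **Algorithm 1:** Confidence interval for the true class prior.
>
> **Input:** samples $S,S',U$ and $\delta\in(0,1)$. **Output:** interval $I$.
>
> $I\leftarrow[0,1]$
>
> **for** $k=1,\dots,\lfloor\log_2n\rfloor$ **do**
> - $\sigma\leftarrow\operatorname{sign}(\Delta_kS)$
> - $z_k\leftarrow\sqrt{2\log(10k^2/\delta)}$
> - $r_k\leftarrow z_k\big(\|\Delta_kU\|_2+\|\Delta_kS'\|_2\big)+3z_k^2/\sqrt n$
> - $I\leftarrow I\cap\{a:\ |\langle\sigma,\Delta_kU-a\Delta_kS'\rangle|\le r_k\}$

**Theorem 5.** *Let $\mu_1$ be symmetric, and let $\mu_0$ be any fixed probability measure.*

1. *For every $n$ and $\alpha$, $P(\alpha\in I)\ge1-\delta$.*
2. *Condition on $\mu_1$. If $k,L\ge1$ satisfy $\|\Delta_k\mu_1\|_1\ge6L\sqrt{2^k/n}$, then with probability at least $1-3/L^2$,*
$$|I|\le8z_k^2\,\frac{\|\Delta_k\mu_0\|_2+\|\Delta_k\mu_1\|_2}{\|\Delta_k\mu_1\|_1}.$$
3. *Suppose that for some positive $c,C,\beta_0,\beta_1$ and all large $m=2^k$, we have $\|\Delta_k\mu_1\|_1\ge cm^{-\beta_1/d}$ and $\|\Delta_k\mu_i\|_\infty\le Cm^{-1-\beta_i/d}$ for $i=0,1$. Then*
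$$|I|=O_P\Big(n^{-\frac{d-2(\beta_1-\beta_0)_+}{2d+4\beta_1}}\log\log n\Big).$$

**Proof. Statement 1.** Fix $k$ and drop it from the notation. Write $\Delta U-\alpha\Delta S'=y+e$, where $y=(1-\alpha)\Delta\mu_0$ is fixed and $e$ is sampling noise.

By symmetry, the nonzero entries of $\sigma$ are independent fair signs given their positions. Hoeffding's inequality gives $|\langle\sigma,y\rangle|\le z\|y\|_2$ except with probability $2e^{-z^2/2}$.

Given $(\mu_1,S)$, the vector $e$ is centered and $E\|e\|_2^2\le2/n$. Changing one of its $2n$ observations changes $\langle\sigma,e\rangle$ and $\|e\|_2$ by at most $2/n$. By McDiarmid's inequality, except with probability $3e^{-z^2/2}$,
$$|\langle\sigma,e\rangle|\le z\sqrt{2/n},\qquad\|e\|_2\le(1+z)\sqrt{2/n}.$$
Since $\|y\|_2\le\|\Delta U\|_2+\|\Delta S'\|_2+\|e\|_2$ and $z\ge2$, these bounds give $|\langle\sigma,y+e\rangle|\le r_k$. The failure probabilities sum to at most $\sum_k\delta/(2k^2)<\delta$.

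**Statement 2.** By Markov's inequality, with probability at least $1-3/L^2$, each of $\Delta S,\Delta S',\Delta U$ is within $L/\sqrt n$ of its mean in $\ell_2$. On this event,
$$\langle\sigma,\Delta S'\rangle\ge\|\Delta S\|_1-\|\Delta S-\Delta S'\|_1\ge\|\Delta\mu_1\|_1-3L\sqrt{2^k/n}\ge\tfrac12\|\Delta\mu_1\|_1 .$$
The hypothesis also gives $\|\Delta\mu_1\|_2\ge6L/\sqrt n$, and hence $r_k\le2z^2(\|\Delta\mu_0\|_2+\|\Delta\mu_1\|_2)$. Now use $|I|\le2r_k/\langle\sigma,\Delta S'\rangle$.

**Statement 3.** For fixed $L$, take the largest $m=2^k$ with $cm^{-\beta_1/d}\ge6L\sqrt{m/n}$. Then $m\asymp n^{d/(d+2\beta_1)}$ and $z_k^2=O(\log\log n)$. The ratio in Statement 2 is $O(m^{-1/2+(\beta_1-\beta_0)_+/d})$. ∎

For an example, split $[0,1]^d$ dyadically and draw both classes as
$$f=1+c\sum_{k\ge0}2^{-k\beta/d}\sum_{C\in\mathcal C_k}\pm(1_{C^+}-1_{C^-}),$$
with independent fair signs and a small constant $c=c(\beta,d)$. The densities are bounded above and below, so $\alpha^*>\alpha$. Algorithm 1 nevertheless finds $\alpha$ at the rate $n^{-d/(2d+4\beta)}\log\log n$, without knowing $\beta$. Apart from the iterated logarithm, the product of this rate and the density estimation rate $n^{-\beta/(2\beta+d)}$ is $n^{-1/2}$. What the dimension takes from one exponent it adds to the other.

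## 4. Transformations that reveal $\alpha$

Jain et al. (2016) use a univariate transformation that preserves $\alpha^*$. We seek one that reveals $\alpha$: a function $\varphi$, learned from positives alone, for which $\mu_0(\varphi)$ is negligible next to $\mu_1(\varphi)$. Then $\mu(\varphi)/\mu_1(\varphi)\approx\alpha$.

Throughout this section, all classes have densities at most $B$ with respect to a probability measure $\omega$. Norms and inner products are those of $L^2(\omega)$. With $v=B/n$, each of our samples satisfies
$$\operatorname{Var}\big(S(\psi)\mid\text{classes}\big)\le v\|\psi\|^2 . \tag{2}$$

For a measurable weight $w(\nu)\in[0,1]$, define the operator $\Sigma_w$ by
$$\langle\psi,\Sigma_w\psi\rangle=\int w(\nu)\,\nu(\psi)^2\,\Pi(d\nu).$$
Its trace is at most $B$. If its eigenvalues are $\lambda_j$, put
$$D(\Sigma_w)=\sum_j\Big(\frac{\lambda_j}{\lambda_j+v}\Big)^2 .$$
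Write $\Sigma$ for the case $w\equiv1$, and set
$$D_n=D(\Sigma),\qquad D_n(\delta)=\inf\Big\{D(\Sigma_w):\int w\,d\Pi\ge\delta\Big\}.$$
Roughly, $D_n$ counts the directions in which classes vary by more than the sampling noise. The quantity $D_n(\delta)$ is the smallest such count over subpopulations of mass at least $\delta$.

For a set $V$ of training samples, let $\Sigma_V$ be the operator with weight $w_V(\nu)=P(T\in V\mid\mu_1=\nu)$. Let $(\lambda_j,e_j)$ be its eigenpairs. Define
$$\varphi_V=\sum_ja_jS(e_j)\,e_j,\qquad a_j=\frac{\lambda_j}{(\lambda_j+v)^2},\qquad\|\psi\|_V^2=\langle\psi,\Sigma_V\psi\rangle+v\|\psi\|^2 .$$
Since $\sum_ja_j<\infty$ and $ES(e_j)^2\le B$, the series converges almost surely, both in $L^2(\omega)$ and at the sample points.

**Lemma 6.** *Let $\varphi=\varphi_V$, $D=D(\Sigma_V)$ and $q=\sum_ja_j\mu_1(e_j)^2$. Writing $1_V$ for the indicator of $T\in V$,*
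$$E[q1_V]=D,\qquad E[\|\varphi\|_V^21_V]\le2D,$$
$$E\big[|\mu_1(\varphi)-q|1_V\big]\le\sqrt D,\qquad E\big[|S'(\varphi)-\mu_1(\varphi)|1_V\big]\le2\sqrt D .$$

**Proof.** We have $E[\mu_1(e_j)^21_V]=\lambda_j$ and $\sum_ja_j\lambda_j=\sum_ja_j^2(\lambda_j+v)^2=D$. This gives the first claim. By (2), $E[S(e_j)^21_V]\le2(\lambda_j+v)$, which gives the second.

Let $g=\sum_ja_j\mu_1(e_j)e_j$, so that $\mu_1(\varphi)-q=(S-\mu_1)(g)$. Apply Cauchy–Schwarz given $\mu_1$, and then Jensen's inequality:
$$E\big[|(S-\mu_1)(g)|1_V\big]\le\big(vE[w_V(\mu_1)\|g\|^2]\big)^{1/2}=\Big(v\sum_ja_j^2\lambda_j\Big)^{1/2}\le\sqrt D .$$
The same bound holds for $(S'-\mu_1)(g)$. Finally, $(S'-\mu_1)(\varphi-g)$ has second moment at most $v^2\sum_ja_j^2\le D$. ∎

We begin with the case where $V$ contains all training samples. The transformation is then explicit and depends on $\Pi$ only through $\Sigma$.

**Theorem 7 ($\alpha$-revealing transformation).** *Let $V$ be the set of all training samples, $\varphi=\varphi_V$, and*
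$$I=\big\{a\in[0,1]:\ |U(\varphi)-aS'(\varphi)|\le\sqrt{2/\delta}\,\|\varphi\|_V\big\}.$$
*If $\mu_0$ is independent of $\mu_1$ and $E\mu_0(\psi)^2\le\langle\psi,\Sigma\psi\rangle$ for all $\psi$, then $P(\alpha\in I)\ge1-\delta$. If the coordinates $\mu_1(e_j)$ are independent and $E\mu_1(e_j)^4\le\kappa\lambda_j^2$, then*
$$P\Big(|I|\le\frac{16}{\delta\sqrt{D_n}}\Big)\ge1-\delta-\frac{4\kappa}{D_n}-\frac{24}{\sqrt{D_n}} .$$

**Proof.** Given $(\mu_1,S)$, the variable $U(\varphi)-\alpha S'(\varphi)$ equals $(1-\alpha)\mu_0(\varphi)$ plus centered noise. Its second moment is at most $2\|\varphi\|_V^2$, and Markov's inequality gives the coverage.

Under the second hypothesis, $\operatorname{Var}q\le\kappa\sum_ja_j^2\lambda_j^2\le\kappa D_n$. Therefore
$$P(q<D_n/2)\le4\kappa/D_n. \tag{3}$$
By Lemma 6, except with probability $24/\sqrt{D_n}+\delta$, both $|\mu_1(\varphi)-q|$ and $|S'(\varphi)-\mu_1(\varphi)|$ are at most $D_n/8$, and $\|\varphi\|_V^2\le2D_n/\delta$. Together with $q\ge D_n/2$, these give $S'(\varphi)\ge D_n/4$ and the stated length. ∎

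### 4.1 General theorem for arbitrary populations

In general, $q$ need not concentrate, and an arbitrary negative class need not be dominated by $\Sigma$. The next theorem removes both hypotheses.

**Theorem 8.** *Let $\Pi$ be any population of densities bounded by $B$. For every $n$ and $\delta\in(0,1)$, there exist a rank function $t$ and an interval $I=I(T,S'',U)$ such that, for $\mu_1\sim\Pi$:*

1. *$P(\alpha\notin I)\le4\delta$ for every $\alpha$ and every fixed $\mu_0$ with density at most $B$.*
2. *In the setting of Lemma 4(b), for every $K$ and all weights,*
$$P\Big(t(T_1)=\min_it(T_i),\ \ |I|>\frac{192}{\delta\sqrt{D_n(\delta)}}\Big)\le7\delta .$$

*In particular, the length bound holds with probability at least $1/K-7\delta$.*

The proof removes layers of training samples one after another. Each layer receives a transformation that is small on the classes not yet removed. A test then screens out the data on which this transformation would mislead.

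**Proof.** Put $D_*=D_n(\delta)$. We may assume $\sqrt{D_*}\ge28/\delta$, since otherwise $I=[0,1]$ works.

**Part 1: one layer.** Let $P(T\in V)\ge\delta$. Then $D=D(\Sigma_V)\ge D_*$. With $\varphi=\varphi_V$, consider the following function of $T$:
$$F=S'(\varphi)-\frac D4-\frac{\|\varphi\|_V^2}8-\frac2\delta\,E\big[|S'(\varphi)-\mu_1(\varphi)|\ \big|\ T\big].$$
Lemma 6 gives
$$E[F1_V]\ge D-3\sqrt D-\frac D4-\frac D4-\frac{4\sqrt D}\delta\ge\frac D4 .$$

Let $L(V)=V\cap\{F>0\}$. We have $F\le S'(\varphi)$ and
$$ES'(\varphi)^2\le BE\|\varphi\|^2\le B^2\sum_ja_j^2\le n^2D .$$
By Cauchy–Schwarz, $P(T\in L(V))\ge D/(16n^2)\ge n^{-2}$.

For $T\in L(V)$, Markov's inequality shows that, with conditional probability at least $1-\delta$,
$$\mu_1(\varphi)>\tfrac12S'(\varphi)>\frac D8+\frac{\|\varphi\|_V^2}{16}\ge\frac{\sqrt{D_*}}6\,\|\varphi\|_V . \tag{4}$$

**Part 2: the rank and a provisional interval.** Let $V_0$ contain all training samples, and put $V_{s+1}=V_s\setminus L(V_s)$. Stop at the first $m$ with $P(T\in V_m)<\delta$. By Part 1, $m$ is finite. Define
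$$t(T)=\max\{s\le m:T\in V_s\}.$$
If $t(T)=s<m$, let $\psi_T=\varphi_{V_s}/\|\varphi_{V_s}\|_{V_s}$. If $t(T)=m$, let $\psi_T=0$. With $r=4/\delta$, set
$$J=\{a\in[0,1]:\ |U(\psi_T)-aS''(\psi_T)|\le2r\}.$$

By (4) and the stopping rule, $\mu_1(\psi_T)\ge\sqrt{D_*}/6$ except with probability $2\delta$. By (2), the conditional variance of $S''(\psi_T)$ is at most $1$. Since $144/D_*\le\delta$, Chebyshev's inequality gives $S''(\psi_T)\ge\sqrt{D_*}/12$ except with total probability $3\delta$. Hence
$$P\Big(|J|>\frac{192}{\delta\sqrt{D_*}}\Big)\le3\delta . \tag{5}$$

**Part 3: misleading data do not resemble favorable data.** Consider two models for the data $(T,S'',U)$.

- In the first, $K$ and the weights are drawn from a finitely supported prior. The classes are i.i.d. from $\Pi$, with training samples $T_i$ and $T_1=T$. Let $P^+$ be the law of the data restricted to the event $\{t(T_1)=\min_it(T_i)\}$.
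- In the second, an index $\ell$ is drawn from a finitely supported prior $\pi$. It specifies a proportion $b_\ell$ and a negative class $\nu_\ell$. The positive class is an independent $\mu_1'\sim\Pi$, and the mixture is $\mu'=b_\ell\mu_1'+\zeta_\ell$, where $\zeta_\ell=(1-b_\ell)\nu_\ell$. Let $P^-$ be the law of the data restricted to the event $\{b_\ell\notin J\}$.

Both are sub-probability measures. We claim that $P^+\wedge P^-$ has mass at most $2\delta$.

Give the data the measure $P^+\wedge P^-$. Attach the hidden variables of each model according to their conditional law given the data and that model's event. Call the resulting measure $Q$. Its marginal on the data and the hidden variables of either model is at most that model's law restricted to its event.

Fix $s$ and a deterministic $\psi$. Under $Q$,
$$\zeta_\ell(\psi)=(\mu'-U)(\psi)+(U-\mu)(\psi)+\mu(\psi)-b_\ell\mu_1'(\psi).$$
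We bound the $Q$-integral of the square of each term over $\{T\in V_s\}$.

- The first two terms each contribute at most $v\|\psi\|^2$, by (2).
- The last term contributes at most $\langle\psi,\Sigma_{V_s}\psi\rangle$, because $T$ is a training sample from $\mu_1'$ in the second model.
- The third term obeys the same bound. Indeed, $\mu(\psi)^2\le\sum_i\alpha_i\mu_i(\psi)^2$, and under $Q$ the event $T\in V_s$ implies $T_i\in V_s$ for every $i$.

Minkowski's inequality now yields
$$\sum_\ell Q(\ell,\,T\in V_s)\,\zeta_\ell(\psi)^2\le8\|\psi\|_{V_s}^2 .$$
Let $W_s=\{\ell:Q(\ell,\,T\in V_s)>\delta\pi_\ell\}$. Then
$$\sum_{\ell\in W_s}\pi_\ell\,\zeta_\ell(\psi)^2\le\frac8\delta\|\psi\|_{V_s}^2\qquad\text{for all $s$ and all $\psi$.} \tag{6}$$

Under $Q$ we have $b_\ell\notin J$, so at least one of three events occurs.

(i) *$\ell\notin W_{t(T)}$.* The sets $W_s$ decrease with $s$. For each $\ell$, this event is therefore either empty or equal to $\{T\in V_s\}$, where $s$ is the first index with $\ell\notin W_s$. Its total $Q$-mass is at most $\sum_\ell\delta\pi_\ell=\delta$.

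(ii) *$\ell\in W_{t(T)}$ and $|\zeta_\ell(\psi_T)|>r$.* Bound $Q$ by the unrestricted second model, in which $\ell$ is independent of $T$. Inequality (6) is deterministic, so it applies with $s=t(T)$ and $\psi=\psi_T$. The mass is at most $8/(\delta r^2)=\delta/2$.

(iii) *$|U(\psi_T)-b_\ell S''(\psi_T)-\zeta_\ell(\psi_T)|>r$.* In the unrestricted second model, this quantity is conditionally centered with variance at most $2$. The mass is at most $2/r^2\le\delta/2$.

Summing the three bounds proves the claim.

**Part 4: one test for all priors.** We use the minimax theorem of Fan (1953) in the following form. Suppose a real function on a product of two convex sets is affine in each argument, the first set is compact Hausdorff, and the function is continuous in the first argument. Then $\min\sup=\sup\min$.

Take as the first set all tests $0\le g\le1$, which form a weak-$*$ compact subset of $L^\infty(\omega^{4n})$. Take as the second all pairs $(P^+,P^-)$ from Part 3. For each pair, the minimum of
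$$\int(1-g)\,dP^++\int g\,dP^-$$
is the mass of $P^+\wedge P^-$. Hence a single $g$ makes this expression at most $2\delta$ for all pairs. The set $G=\{g>1/2\}$ then satisfies $P^+(G^c)+P^-(G)\le4\delta$ for all pairs.

Let $I=J$ on $G$, and $I=[0,1]$ otherwise. Take point masses as the priors. The bound on $P^-(G)$ is Statement 1. The bound on $P^+(G^c)$, together with (5), is Statement 2. ∎

**Proof of Lemma 4.** Apply Theorem 8 with $\delta=\epsilon/7$. It suffices to show that $D_n(\delta)\to\infty$.

Suppose instead that $D(\Sigma_{w_n})$, computed with $v=B/n$, stays bounded along a subsequence, where $\int w_n\,d\Pi\ge\delta$. Pass to a further subsequence on which $w_n\to w$ weak-$*$ in $L^\infty(\Pi)$. Then $\int w\,d\Pi\ge\delta$.

Almost every density with $w>0$ lies in the closed range of $\Sigma_w$. Since $\Pi$ is infinite-dimensional, $\Sigma_w$ has infinite rank. For each $k$, the quadratic form of $\Sigma_{w_n}$ converges to that of $\Sigma_w$ on the span of the first $k$ eigenvectors of $\Sigma_w$. So the $k$th eigenvalue of $\Sigma_{w_n}$ stays bounded away from zero, while $v\to0$. This gives $\liminf D(\Sigma_{w_n})\ge k$ for every $k$, a contradiction. ∎

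## 5. Related work

Estimation of $\alpha^*$ is well developed. Blanchard et al. (2010) proved consistency and showed that distribution-free confidence bounds exist in only one direction. Patra and Sen (2016) gave such bounds when one component is known. Scott (2015), Ramaswamy et al. (2016) and Garg et al. (2021) obtained rates under separability conditions. These methods recover $\alpha$ only under irreducibility.

Work beyond irreducibility has relied on structure within the classes. Examples include a logistic posterior (Ward et al., 2009), a symmetric component (Bordes et al., 2006), a known tight bound on the posterior (Zhu et al., 2023), and independence between features (Hirose et al., 2026; Kanamori et al., 2026). Allman et al. (2009) proved generic identifiability for latent class models. We assume independence between the class distributions and impose no such structure on either class.

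Identification through the independence of mechanisms is an established idea (Janzing and Schölkopf, 2010). The intervals in Theorems 5 and 7 are of the type introduced by Anderson and Rubin (1949). Our basis functions play the role of the many invalid instruments of Kolesár et al. (2015), whose direct effects are uncorrelated with their strength. Jeong and Rothenhäusler (2024) regress means of test functions across randomly perturbed distributions.

Datta and Stein (2025) found, for regression between Gaussian fields, both the benefit of dimension and the threshold $\beta_1-\beta_0<d/2$ that reappears in Theorem 5. These works treat particular random models. The new content of Theorems 2 and 8 is a guarantee for arbitrary laws, with a sharp constant and with validity against arbitrary negative classes.

Our proof also has precedents. The layers in Part 2 are related to the outlier removal of Dunagan and Vempala (2004), and Part 4 is the testing argument of Kraft (1955). Theorem 2 is akin to the nonexistence of quasi-invariant measures in infinite dimension (Sudakov, 1959). It also resembles the fractional Sylvester–Gallai theorem (Barak et al., 2011), because a competing value of $\alpha$ is a third distribution on the line through $\mu_1$ and $\mu_0$.

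## 6. Optimality investigation

We now show that the order of the lengths in Theorems 7 and 8 cannot be improved, whatever the shape of the spectrum.

**Theorem 9.** *There are absolute constants $c,\sigma,\kappa>0$ such that the following holds. For every probability vector $(p_j)$, there is a population $\Pi$ of densities in $[1/2,3/2]$ with eigenvalues $1,\sigma^2p_1,\sigma^2p_2,\dots$ that satisfies the coordinate hypothesis of Theorem 7. Moreover:*

1. *For every $n$ and $(\mu_0,\mu_1)\sim\Pi^2$, the laws of the data under $\alpha=1/2$ and $\alpha=1/2+c/\sqrt{D_n}$ are within total variation distance $1/10$.*
2. *$\delta^2D_n/16\le D_n(\delta)\le D_n$ whenever $D_n\ge8\kappa/\delta$.*

Consequently, any interval with coverage $0.9$ has length at least $c/\sqrt{D_n}$ with probability at least $0.7$ when $\alpha=1/2$. This holds even if $\Pi$ is known.

**Proof.** Let $\mathcal X=\mathbb N\times\{+,-\}$, $\omega(j,\pm)=p_j/2$ and $f(j,\pm)=1\pm\xi_j$. The $\xi_j$ are i.i.d. with density $h^2$, where $h(x)=\sqrt2\cos(\pi x)1_{|x|\le1/2}$. Let $\sigma^2=E\xi_j^2$. The coordinates of $f$ in the eigenbasis are $1$ and the independent variables $\sqrt{p_j}\,\xi_j$. This gives the spectrum and the coordinate hypothesis. It also gives
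$$D_n\asymp1+\sum_j\min(1,n^2p_j^2).$$

**Statement 1.** Compare $\alpha=1/2$ with $\alpha=1/2+\epsilon$, where $\epsilon\le1/4$. In cell $j$, the signs of the observations are governed by $\xi_{1j}$ and $y_j=\alpha\xi_{1j}+(1-\alpha)\xi_{0j}$. Given $\xi_{1j}$, the square root of the density of $y_j$ is
$$(1-\alpha)^{-1/2}\,h\Big(\frac{y-\alpha\xi_{1j}}{1-\alpha}\Big),\qquad|y|\le\tfrac12 .$$
This is uniformly Lipschitz in $\alpha\in[1/2,3/4]$. The two laws of $(\xi_{1j},y_j)$ therefore have squared Hellinger distance at most $C\epsilon^2$.

Condition on the cells of all $4n$ observations. Their law depends neither on the classes nor on $\alpha$, and signs in different cells are then independent. A cell with at most one observation contributes nothing, since a single sign is uniform. By data processing, any other cell contributes at most $C\epsilon^2$. The squared Hellinger distance between the laws of the data is thus at most
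$$C\epsilon^2\sum_j\min(1,8n^2p_j^2)\le C'\epsilon^2D_n .$$
Take $\epsilon=c/\sqrt{D_n}$ with $c$ small.

**Statement 2.** The upper bound follows by taking $w\equiv1$. For the lower bound, let $A=\Sigma(\Sigma+v)^{-2}$ and $\int w\,d\Pi\ge\delta$. By (3),
$$\operatorname{tr}(A\Sigma_w)=E[wq]\ge\delta D_n/4 .$$
By Cauchy–Schwarz for the Hilbert–Schmidt norm, and because $\Sigma_w\preceq\Sigma$,
$$\operatorname{tr}(A\Sigma_w)\le\big\|A^{1/2}(\Sigma_w+v)A^{1/2}\big\|_{\rm HS}\sqrt{D(\Sigma_w)}\le\sqrt{D_n\,D(\Sigma_w)} .$$
Combining the two displays gives $D(\Sigma_w)\ge\delta^2D_n/16$. ∎

## 7. Conclusions

We asked whether positive and unlabeled data can determine the true class prior when irreducibility fails. For independent classes with infinite-dimensional laws, they determine the proportion of at least one class, and in general no more can be promised. The accuracy is the inverse square root of an effective dimension, and it comes with two-sided confidence intervals.

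The guarantees average over the draw of the positive class, as the worst-case impossibility results require. Algorithm 1 can fail if the classes share unknown small-scale structure. Corollary 3 handles that case, but with infinitely many additional classes. The test in Theorem 8 is obtained nonconstructively, and we have not evaluated the methods on data. An efficient version of that test, a bound on the number of additional classes needed, and an extension to noisy positives remain open.
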